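# A Short Proof of the Risk Bound for Evolvable Learnware Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware market has to judge a model on a user's task without seeing any raw data. Liu, Tan, and Zhou (2024) bounded the risk of every model on that task by its weighted losses on the specifications held in the market. This paper gives a short, self-contained proof of their theorem. One counting argument controls both the sampling error of the datasets and the compression error of the specifications, and four inequalities then give the result. No martingale, symmetrization, or convergence analysis of an optimization algorithm is needed. The proof keeps the original hypotheses, is uniform over models and weights, and gives an explicit remainder that grows only as the square root of the logarithm of the market size.

## 1 Introduction

In the *learnware paradigm* (Zhou 2016; Zhou and Tan 2024), trained models are shared while their training data stay private. Each model comes with a specification, typically a small weighted set of points called a Reduced Kernel Mean Embedding (RKME) (Wu et al. 2023). Liu, Tan, and Zhou (2024) proposed to test each model on the specifications of all the others. Their Theorem 4.1 justifies this by bounding the risk on a new task in terms of these test losses.

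Such a bound rests on one question: *why can a few weighted points stand in for an unknown distribution, for all models at once?* Two errors must be controlled:

- *The compression error, between a specification and its dataset.*
- *The sampling error, between a dataset and its distribution.*

The usual RKME guarantee (Zhang et al. 2021; Zhou and Tan 2024) adds separate estimates of the two. Compression rates are available from the analysis of conditional gradient methods (Bach, Lacoste-Julien, and Obozinski 2012). Sampling bounds (Gretton et al. 2012; Lopez-Paz et al. 2015) are normally proved by estimating the expected error and then applying the martingale inequality of McDiarmid (1989).

In this paper we prove the theorem without these tools. The contributions are as follows:

- We obtain both errors from one lemma, proved by expanding a power of a norm and counting the terms with nonzero mean.
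- We apply the triangle inequality on the specifications themselves. The market's test losses then appear exactly and never have to be estimated, so the rest of the proof is a four-line chain.
- We make the remainder explicit and show that its dependence on the market size cannot be removed.

The individual ideas are classical, and our contribution is the reduction of the theorem to them. The count is the scalar moment method (see Tao 2012, Section 2.1), applied to inner products. Finding a sparse average by sampling is Maurey's argument (Pisier 1981), and Chatalic et al. (2022) also compare a compressed embedding with a uniformly weighted subsample. Combining a triangle inequality with a change of distribution comes from domain adaptation (Ben-David et al. 2010). For kernel versions, see Redko et al. (2020, Section 5.4) and Wu et al. (2023).

**Organization.** Sections 2 and 3 fix the notation and the setting. Section 4 contains the whole proof. Section 5 compares it with existing arguments, and Section 6 concludes.

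## 2 Preliminary

Only two definitions are needed.

**Kernel Mean Embedding.** Let $k$ be a measurable kernel on $\mathcal X$ with $\sup_x k(x,x)\le B$, where $B>0$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of its reproducing kernel Hilbert space $\mathcal H_k$. The kernel mean embedding (Smola et al. 2007) of a distribution $P$ is the element $\mu_P\in\mathcal H_k$ defined by

$$\langle g,\mu_P\rangle=\mathbb E_{x\sim P}\,g(x)\qquad\text{for all } g\in\mathcal H_k. \tag{1}$$

It exists and satisfies $\|\mu_P\|\le\sqrt B$, because $|g(x)|=|\langle g,k(x,\cdot)\rangle|\le\sqrt B\,\|g\|$. The empirical embedding of an i.i.d. sample $x_1,\dots,x_N$ from $P$ is $\widehat\mu_P=\frac1N\sum_{i=1}^N k(x_i,\cdot)$.

**Reduced Kernel Mean Embedding.** Let $\Delta^n$ be the set of probability vectors in $\mathbb R^n$. An RKME of size $n$ is an element $\widetilde\mu_P=\sum_{j=1}^n\beta_jk(z_j,\cdot)$ whose weights and points solve

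$$\min_{\beta\in\Delta^n,\ z\in\mathcal X^n}\Big\|\widehat\mu_P-\sum_{j=1}^n\beta_jk(z_j,\cdot)\Big\|. \tag{2}$$

The constraint $\beta\in\Delta^n$ follows Section 3 of Liu, Tan, and Zhou (2024). Unconstrained real weights are covered in Section 5.

## 3 Formulation

We use the setting of Liu, Tan, and Zhou (2024). Let $\mathcal F$ be the class of models $\mathcal X\to\mathcal Y$, and let $\ell:\mathcal Y\times\mathcal Y\to\mathbb R$ be a loss. For $f,f'\in\mathcal F$, put

$$\ell_{f,f'}(x)=\ell(f(x),f'(x)),\qquad \mathcal L_P(f,f')=\mathbb E_{x\sim P}\,\ell_{f,f'}(x).$$

**Submitting Stage.** Developer $c\in[C]=\{1,\dots,C\}$ has $m$ i.i.d. inputs from a distribution $\mathcal D_c$, labeled by $h_c\in\mathcal F$. She submits a model $f_c\in\mathcal F$, which may depend on her data, such that

$$\mathcal L_{\mathcal D_c}(f_c,h_c)\le\varepsilon. \tag{3}$$

She also submits an RKME $\widetilde\mu_{\mathcal D_c}=\sum_{j=1}^n\beta_{c,j}k(z_{c,j},\cdot)$ of her inputs. We regard this specification as the distribution $R_c$ that puts mass $\beta_{c,j}$ at $z_{c,j}$, so that $\mu_{R_c}=\widetilde\mu_{\mathcal D_c}$. The market describes a model $f$ by the vector $L_f\in\mathbb R^C$ with entries

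$$L_{f,c}=\sum_{j=1}^n\beta_{c,j}\,\ell\big(f(z_{c,j}),f_c(z_{c,j})\big)=\mathcal L_{R_c}(f,f_c). \tag{4}$$

**Deploying Stage.** The user has $m_u$ i.i.d. inputs from a distribution $\mathcal D_u$, with an unknown labeling function $h_u\in\mathcal F$. The quantity to be bounded is $\mathcal L_{\mathcal D_u}(f,h_u)$. For $w\in\Delta^C$, define

$$\zeta_w=\Big\|\widehat\mu_{\mathcal D_u}-\sum_{c=1}^Cw_c\,\widetilde\mu_{\mathcal D_c}\Big\|,\qquad \widehat\varepsilon=\varepsilon+\max_{c\in[C]}\mathcal L_{\mathcal D_c}(h_c,h_u).$$

## 4 Our Approach

Section 4.1 states the theorem and the idea of the proof. Section 4.2 proves the only lemma, and Section 4.3 deduces the theorem.

### 4.1 The Risk Bound

The following is Theorem 4.1 of Liu, Tan, and Zhou (2024), with the remainder written out.

**Theorem 4.1.** *In the setting of Sections 2 and 3, suppose that $\ell(y,y'')\le\ell(y,y')+\ell(y',y'')$ for all $y,y',y''\in\mathcal Y$. Suppose also that $\ell_{f,f'}\in\mathcal H_k$ and $\|\ell_{f,f'}\|\le U$ for all $f,f'\in\mathcal F$. Given $\delta\in(0,1)$, set $p=\lceil\ln(2C/\delta)\rceil$ and $q=\lceil\ln(2/\delta)\rceil$. With probability at least $1-\delta$, every $w\in\Delta^C$ and every $f\in\mathcal F$ satisfy*

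$$\mathcal L_{\mathcal D_u}(f,h_u)\le w^\top L_f+U\zeta_w+\widehat\varepsilon+6U\sqrt B\left(\sqrt{\frac pm}+\frac1{\sqrt n}+\sqrt{\frac q{m_u}}\right).$$

The last term is the $O(m^{-1/2}+n^{-1/2}+m_u^{-1/2})$ of the original statement.

The idea is to move the risk of $f$ from the user's distribution directly onto the specifications. There it is at most $w^\top L_f$ plus the error of the submitted models $f_c$. Only this last error, which does not involve $f$, is moved back to the developers' distributions.

### 4.2 One Count for Both Errors

**Lemma 4.2.** *Let $N,t\ge1$ be integers, and let $\widehat\mu_P$ be the empirical embedding of $N$ i.i.d. points from any distribution $P$. Then*

$$\mathbb P\Big[\|\widehat\mu_P-\mu_P\|>6\sqrt{Bt/N}\Big]\le e^{-t}.$$

*Proof.* The vectors $v_i=k(x_i,\cdot)-\mu_P$ are independent and have norm at most $2\sqrt B$. By Eq. (1), $\mathbb E\langle v_i,g\rangle=0$ for each fixed $g\in\mathcal H_k$. Their sum is $S=N(\widehat\mu_P-\mu_P)$. If $t>N$ the event is empty, so assume $t\le N$ and expand

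$$\|S\|^{2t}=\sum_{i_1,\dots,i_{2t}\in[N]}\langle v_{i_1},v_{i_2}\rangle\cdots\langle v_{i_{2t-1}},v_{i_{2t}}\rangle .$$

A term in which some index occurs exactly once has mean zero, as we see by integrating over that sample point first. Every other term is at most $(4B)^t$ and has at most $t$ distinct indices, which therefore lie in some $t$-element subset of $[N]$. The number of such terms is at most $\binom Nt t^{2t}\le N^tt^{2t}/t!\le(eNt)^t$, since $t^t/t!\le e^t$. Markov's inequality and $e^2<9$ now give

$$\mathbb P\Big[\|S\|>6\sqrt{BNt}\Big]\le\frac{(4B)^t(eNt)^t}{(36BNt)^t}=\Big(\frac e9\Big)^t\le e^{-t}.\qquad\blacksquare$$

### 4.3 Detailed Proof of Theorem 4.1

**Compression.** Fix the dataset of developer $c$. Apply Lemma 4.2 to its empirical distribution, whose embedding is $\widehat\mu_{\mathcal D_c}$, with $N=n$ and $t=1$. Since $e^{-1}<1$, some $n$ equally weighted points have an embedding within $6\sqrt{B/n}$ of $\widehat\mu_{\mathcal D_c}$. They are feasible in Eq. (2), so $\|\widetilde\mu_{\mathcal D_c}-\widehat\mu_{\mathcal D_c}\|\le6\sqrt{B/n}$ for every dataset.

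**Sampling.** Apply the lemma to each $\mathcal D_c$ with $(N,t)=(m,p)$, and to $\mathcal D_u$ with $(N,t)=(m_u,q)$. Add the compression bound to the former. Outside an event of probability at most $Ce^{-p}+e^{-q}\le\delta$, we obtain

$$\max_{c}\|\widetilde\mu_{\mathcal D_c}-\mu_{\mathcal D_c}\|\le r:=6\sqrt{\frac{Bp}m}+6\sqrt{\frac Bn},\qquad \|\widehat\mu_{\mathcal D_u}-\mu_{\mathcal D_u}\|\le r_u:=6\sqrt{\frac{Bq}{m_u}}. \tag{5}$$

**Risk Transfer.** Assume Eq. (5), which involves neither $f$ nor $w$, and take any $f\in\mathcal F$ and $w\in\Delta^C$. By Eq. (1) and the Cauchy–Schwarz inequality, all distributions $P,Q$ and all $f'\in\mathcal F$ satisfy

$$\mathcal L_P(f',h_u)\le\mathcal L_Q(f',h_u)+U\|\mu_P-\mu_Q\|. \tag{6}$$

Therefore

$$
\begin{aligned}
\mathcal L_{\mathcal D_u}(f,h_u)-U(\zeta_w+r_u)
&\le\sum_cw_c\,\mathcal L_{R_c}(f,h_u)\\
&\le w^\top L_f+\sum_cw_c\,\mathcal L_{R_c}(f_c,h_u)\\
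&\le w^\top L_f+\sum_cw_c\,\mathcal L_{\mathcal D_c}(f_c,h_u)+Ur\\
&\le w^\top L_f+\widehat\varepsilon+Ur .
\end{aligned}\tag{7}
$$

The first line is Eq. (6) with $P=\mathcal D_u$ and $Q=\sum_cw_cR_c$, whose embeddings are within $r_u+\zeta_w$ of each other. The second is the triangle inequality through $f_c$, together with Eq. (4). The third is Eq. (6) with $P=R_c$ and $Q=\mathcal D_c$. The fourth is the triangle inequality through $h_c$, together with Eq. (3). Since $U(r+r_u)$ is the stated remainder, the theorem follows. $\blacksquare$

## 5 Comparison

Liu, Tan, and Zhou (2024) defer their proof to a longer version, which was not available to us. We therefore compare with the arguments that the published estimates provide.

**Ingredients.** For $B=1$, the guarantee recorded by Zhou and Tan (2024) is that, with probability at least $1-\delta$,

$$\|\widetilde\mu_P-\mu_P\|\le2\sqrt{\frac2n}+\sqrt{\frac1m}+\sqrt{\frac{2\ln(1/\delta)}m}. \tag{8}$$

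Quoting Eq. (8) would assume the main difficulty of the theorem. The shortest standard derivation we know uses a variance computation for the compression error and for the expected sampling error. It then invokes McDiarmid's inequality, whose proof requires a Doob martingale, Hoeffding's lemma, and an optimized exponential moment. Alternatively, one can invoke the vector martingale inequality of Pinelis (1994).

The count in Section 4.2 replaces all of these steps. The inequality in Lemma 4.2 is itself well known, with better constants. For example, Nguyen-Cung and Nguyen (2026, Lemma 1) obtain the corresponding moment bound from bounded differences.

The chain in Eq. (7) also uses less than the theorem assumes. It needs the norm bound only for losses against $h_u$, because $L_{f,c}$ is never compared with $\mathcal L_{\mathcal D_c}(f,f_c)$. It does not need a symmetric loss or independence between different datasets.

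**Strength.** Up to an absolute constant, Eq. (5) matches what Eq. (8) and a union bound give. In particular, the term $n^{-1/2}$ carries no logarithm.

The original statement leaves the dependence on $C$ inside its $O(\cdot)$, and this dependence is unavoidable. To see this, take $\mathcal X=\mathcal Y=\{0,1\}$, the zero-one loss, and $k(x,x')=\mathbf 1[x=x']$, so that $B=1$ and $U=\sqrt2$. Let each $\mathcal D_c$ be uniform, with independent datasets, and let $\mathcal D_u$ be the point mass at $1$. Put $h_c=h_u\equiv0$ and $f_c(x)=x$, so that $\widehat\varepsilon=\varepsilon=1/2$.

If $C=2^m$, then with probability at least $1-1/e>1/2$ some developer $c$ draws only ones. Her RKME then equals $\widehat\mu_{\mathcal D_u}$. For $f=f_c$ and $w$ concentrated on $c$, the user's risk is $1$, while $w^\top L_f=\zeta_w=0$. At $\delta=1/2$ the remainder must therefore be at least $1/2$. Taking $n$ and $m_u$ proportional to $m$ shows that the constant in the $O(\cdot)$ must be at least of order $\sqrt m=\sqrt{\log_2C}$. This is the order that Theorem 4.1 gives.

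**Variants of the Specification.** If Eq. (2) is solved only to within $\eta$ of its infimum, then $r$ increases by $\eta$ and the bound increases by $U\eta$.

If Eq. (2) is minimized over $\beta\in\mathbb R^n$, the theorem holds with $2Ur$ in place of $Ur$. Indeed, Eq. (5) and the first line of Eq. (7) remain valid when $R_c$ is a signed measure. The function $d=\ell_{f,h_u}-\ell_{f,f_c}$ has norm at most $2U$ and is pointwise at most $\ell_{f_c,h_c}+\ell_{h_c,h_u}$. Hence

$$\mathcal L_{R_c}(f,h_u)-L_{f,c}=\langle d,\widetilde\mu_{\mathcal D_c}\rangle\le\langle d,\mu_{\mathcal D_c}\rangle+2Ur\le\widehat\varepsilon+2Ur .$$

Averaging this with the weights $w_c$ replaces the last three lines of Eq. (7).

## 6 Conclusion

The risk bound for evolvable learnware specifications follows from one count and four inequalities. The count bounds the compression error when applied to a dataset, and the sampling error when applied to a distribution. The resulting proof invokes no external concentration or approximation theorem and gives the full statement with an explicit remainder.
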